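# Stage-wise Dynamics of Classifier-Free Guidance from a Single Vector Field

Claude

*Autonomous unpublished manuscript*

## Abstract

Classifier-Free Guidance (CFG) trades sample diversity for conditional fidelity. For Gaussian mixture conditionals, Jin, Shi and Gu (2026) explain this trade through three stages: Direction Shift, Mode Separation and Concentration. We give a shorter proof of their three theorems and the accompanying proposition. After one change of variables, the guided velocity is the guidance weight times a smooth vector field that does not depend on the weight. The first stage follows from the initial value of this field, the second from its sign on a hyperplane, and the third from its Jacobian at one point. The argument replaces the original "mild assumptions" by weaker explicit inequalities. It also shows exactly when the first-stage theorem holds: its printed statement omits a hypothesis that the original proof uses.

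## 1 Introduction

Conditional diffusion models are usually sampled with Classifier-Free Guidance (Ho & Salimans, 2022), and large guidance weights are known to reduce diversity. Jin, Shi and Gu (2026), henceforth JSG, account for this in a model with a standard Gaussian unconditional law and a Gaussian mixture conditional law. Their main result is a three-stage description of sampling, made up of Theorems 3.2, 3.3 and 3.5 and Proposition 3.4. We prove all four and keep their numbering.

The original proofs work with posterior-mean denoisers and use different tools in each stage. The first differentiates an expected distance and controls that derivative on an interval. The second follows an implicitly defined moving hyperplane and applies Nagumo's theorem. The third combines two-sided differential inequalities with small-time expansions. We know of no other proof of these statements. Related work is discussed in Appendix A.

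Our proof starts by dividing the state by the unconditional standard deviation and using the signal level $\lambda\in[0,1]$ as time. The guided equation becomes
$$
\frac{dz}{d\lambda}=\omega\,b_\lambda(z),
$$
where $b$ is smooth up to both endpoints and does not involve the guidance weight $\omega$. The reason is classical: a standard Gaussian is at rest in variance-preserving coordinates. Pfrommer et al. (2026) have already used this fact to compute guided densities in a related model. Our contribution is to show that it reduces each of the three stages to a few lines.

**Contributions.**
(i) We derive the four statements from one change of variables, using only elementary ODE theory and dominated convergence (Appendix B).
(ii) We prove them under hypotheses implied by those of the original proofs. For two well-separated modes of equal norm, one third-stage time and radius serve every $\omega>1$.
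(iii) Separately, we show where the statements stop being true (Appendix C). The proofs in Appendix B do not depend on this part.

## 2 Preliminary

### 2.1 Diffusion Model

Data $x_0\in\mathbb R^d$ are noised so that $x_t\mid x_0\sim\mathcal N((1-t)x_0,t^2I)$ for $t\in[0,1]$. Let $p_t$ be the density of $x_t$. The probability flow ODE (Song et al., 2021) is
$$
\dot x_t=-\alpha(t)x_t-\beta(t)\nabla\log p_t(x_t),\qquad \alpha(t)=\frac1{1-t},\quad \beta(t)=\frac t{1-t}. \tag{1}
$$
Run from $x_1\sim\mathcal N(0,I)$ down to $t=0$, it has marginals $p_t$. Replacing $p_t$ by $p_t(\cdot\mid y)$ gives the conditional flow for a label $y$.

### 2.2 Classifier-Free Guidance

With guidance weight $\omega\ge1$, the sampler solves
$$
\dot x_t=-\alpha(t)x_t-\beta(t)\Big[\nabla\log p_t(x_t)+\omega\,\nabla\log\frac{p_t(x_t\mid y)}{p_t(x_t)}\Big]. \tag{2}
$$
We write $x_t^\omega$ for a solution, extended by continuity to $t=0$ and $t=1$. Thus $x_t^1$ is the unguided conditional trajectory.

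## 3 Stage-wise Behavior of Classifier-Free Guidance

We work in the model of JSG.

**Assumption 3.1.** The noise schedule is that of Section 2.1. The unconditional law is $\mathcal N(0,I)$, and the conditional law is $\sum_{k=1}^K\pi_k\,\mathcal N(\mu_k,\sigma^2I)$ with $0<\sigma<1$. After dropping or merging components, the weights are positive and the means are distinct.

Put $\kappa=1-\sigma^2$ and $\bar\mu=\sum_k\pi_k\mu_k$. The responsibilities, normalized to sum to one, are
$$
w_k(t,x)\ \propto\ \pi_k\,\mathcal N\big(x;(1-t)\mu_k,\,(t^2+(1-t)^2\sigma^2)I\big).
$$

### 3.1 First Stage: Direction Shift

**Theorem 3.2 (Early attraction to the scaled mean).** *Let $\bar\mu\ne0$ and $\omega>1$, and start both flows from the same $x_1\sim\mathcal N(0,I)$. There is $t_{e1}<1$ such that*
$$
\mathbb E\|x_t^\omega-\omega\bar\mu\|^2<\mathbb E\|x_t^1-\omega\bar\mu\|^2\qquad\text{for all }t\in[t_{e1},1). \tag{3}
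$$

**Interpretation.** At the start of sampling, guidance adds a translation along $\bar\mu$. JSG do not list the hypothesis $\bar\mu\ne0$, but their proof needs $\|\bar\mu\|^2>0$, and (3) can fail without it. Proposition C.1 settles the remaining case: when $\bar\mu=0$, the conclusion holds if and only if $\sum_k\pi_k\|\mu_k\|^2<\kappa d$.

### 3.2 Second Stage: Mode Separation

In this subsection, as in JSG, $K=2$, $\|\mu_1\|=\|\mu_2\|$ and $\pi_1<\pi_2$. Set
$$
a=\tfrac12\|\mu_1-\mu_2\|,\qquad e=\frac{\mu_1-\mu_2}{2a},\qquad \ell=\tfrac12\log\frac{\pi_2}{\pi_1}.
$$

**Theorem 3.3 (The weaker mode persists).** *Suppose that*
$$
a\tanh\!\big(ac/\sigma^2-\ell\big)>\kappa c\qquad\text{for some }c>0. \tag{4}
$$
*Then there are $t_{s_2}\in(0,1)$ and an open half-space $U_{s_2}$, both determined by the mixture alone, with the following property. For every $\omega\ge1$, if $x^\omega_{t_{s_2}}\in U_{s_2}$, then $w_1(t,x_t^\omega)>w_2(t,x_t^\omega)$ for all $t\in[0,t_{s_2}]$.*

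**Interpretation.** A positive factor cannot change the direction in which a field crosses a barrier, so one region works for all weights. The assumption of JSG implies (4), and our proof recovers their time and half-space (Remark B.3). Condition (4) is also necessary (Proposition C.2).

**Proposition 3.4 (Bias toward the stronger mode).** *Let $t_{s_1}\in(0,1)$, $\omega\ge1$ and $k>1$, and put $r(k)=k(\pi_2-\pi_1)a$, which increases with $k$. If $\|x^\omega_{t_{s_1}}-k\bar\mu\|<r(k)$, then $w_1(t,x^\omega_t)<w_2(t,x^\omega_t)$ for all $t\in[0,t_{s_1}]$.*

### 3.3 Third Stage: Concentration

Let $K$ be arbitrary again. Let $C_k$ be the covariance matrix of the random vector that equals $\mu_j$ with probability $w_j(0,\mu_k)$. Call mode $k$ *separated* if, in operator norm,
$$
\|C_k\|<\kappa\sigma^2. \tag{5}
$$

**Theorem 3.5 (Guidance strengthens contraction within a mode).**

*(a) For each $\omega>1$ there are $t_{s_3}\in(0,1)$ and $r>0$ with the following property. Let mode $k$ be separated, and start both flows at time $t_{s_3}$ from the same two distinct points $x,\tilde x$ of the ball $\mathbb B((1-t_{s_3})\mu_k,r)$. Then*
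$$
\|x_t^\omega-\tilde x_t^\omega\|<\|x_t^1-\tilde x_t^1\|\qquad\text{for all }t\in[0,t_{s_3}). \tag{6}
$$

*(b) Let $K=2$ and $\|\mu_1\|=\|\mu_2\|$. For separated modes with $w_k(0,\mu_k)>1-\sigma^2/2$, one choice of $t_{s_3}$ and $r$ serves all $\omega>1$.*

**Interpretation.** Part (a) has the quantifiers of the precise statement in the appendix of JSG. Part (b) adds uniformity in $\omega$, which can fail for means of unequal norm (Remark C.3). For fixed weights and $\sigma$, the conditions on $C_k$ and $w_k$ hold once the distances $d_{jk}=\|\mu_j-\mu_k\|$, $j\neq k$, are large, because
$$
\|C_k\|\le\sum_{j\ne k}w_j(0,\mu_k)\,d_{jk}^2,\qquad w_j(0,\mu_k)\le\frac{\pi_j}{\pi_k}\exp\!\Big(-\frac{d_{jk}^2}{2\sigma^2}\Big).
$$

### 3.4 Summary across stages

Each stage uses one property of the field $b$.

| Stage | Property of $b$ | Steps of the original proof that it replaces |
|---|---|---|
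| I | $b_0\equiv\bar\mu$ | Uniform denoiser expansions; differentiation under the expectation |
| II | Its sign on an explicit hyperplane | The implicit zero-velocity hyperplane; the study of its motion; Nagumo's theorem |
| III | $\nabla b_1(\mu_k)$ is negative definite | Two-sided logarithmic inequalities; small-time expansions; responsibility bounds on moving balls |

## 4 Conclusion

With a standard Gaussian unconditional law, guidance multiplies one smooth vector field by a constant, and the three stages are three local facts about that field. This shortens the proofs and makes their hypotheses explicit. Like the original theorems, the argument is limited to this unconditional law, exact scores and continuous time.

## Appendix A. Related Work

The model and the four statements are due to JSG. We also keep several of their ideas: a first-order comparison at $t=1$, half-spaces orthogonal to $\mu_1-\mu_2$, and a comparison of local contraction rates. Our proof of Proposition 3.4 is theirs in new coordinates.

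Rescaling space and time to pass between noise schedules is standard (Karras et al., 2022). At $\omega=1$, our rescaled equation is the reverse heat flow of Kim and Milman (2012), who obtain contraction from log-concavity of a density ratio. Condition (5) is a strict form of that property at one point.

The closest use of these coordinates for guidance is by Pfrommer et al. (2026). They note that a centered Gaussian reference has zero velocity, so that guidance scales the conditional field. They use this to derive the guided density when the means have a common radius and the components have the covariance of the reference. In our notation that is the case $\sigma=1$, which Assumption 3.1 excludes.

Peng and Ma (2026) express the Jacobian of the guidance term through posterior covariances and deduce local volume contraction. We use the same standard covariance identity. Cai et al. (2026) prove stage-wise attraction estimates for compactly supported data, including early attraction to an extrapolated mean.

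For conditioning on a single component, Wu et al. (2024) use ODE comparison and Chidambaram et al. (2024) analyze one-dimensional guided dynamics. Our proof of Theorem 3.5(b) is a comparison argument of this kind. Its orthogonal factor is the known Gaussian solution (see Bradley & Nakkiran, 2024).

## Appendix B. Proofs of the Theorems and the Proposition

All four proofs rest on one lemma. Define
$$
q=\sqrt{t^2+(1-t)^2},\qquad \lambda=\frac{1-t}{q},\qquad z=\frac xq,\qquad v_\lambda=1-\kappa\lambda^2\in[\sigma^2,1].
$$
Then $q\dot q=2t-1$ and $\dot\lambda=-t/q^3$. So $\lambda$ increases from $0$ to $1$ as sampling runs from $t=1$ to $t=0$. Also $p_t(\cdot\mid y)=\sum_k\pi_k\mathcal N(q\lambda\mu_k,q^2v_\lambda I)$, and hence
$$
w_k\ \propto\ \pi_k\exp\!\big(-\|z-\lambda\mu_k\|^2/(2v_\lambda)\big).
$$
Let $m_\lambda(z)$ and $C_\lambda(z)$ be the mean and covariance of the $\mu_k$ under these weights. The matrix in (5) is $C_\lambda(z)$ at $\lambda=1$, $z=\mu_k$.

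**Lemma B.1.** *In these variables, equation (2) is*
$$
\frac{dz}{d\lambda}=\omega\,b_\lambda(z),\qquad b_\lambda(z)=\frac{m_\lambda(z)-\kappa\lambda z}{v_\lambda}. \tag{7}
$$
*The field $b$ is smooth on $[0,1]\times\mathbb R^d$, and*
$$
b_0\equiv\bar\mu,\qquad \nabla b_\lambda(z)=\frac{\lambda}{v_\lambda^2}\big(C_\lambda(z)-\kappa v_\lambda I\big). \tag{8}
$$

*Proof.* Since $p_t=\mathcal N(0,q^2I)$, the terms of (2) without $\omega$ add up to
$$
(-\alpha+\beta/q^2)\,x=(2t-1)\,x/q^2=(\dot q/q)\,x.
$$
They cancel when we differentiate $z=x/q$. The remaining gradient is
$$
\nabla_x\log\frac{p_t(x\mid y)}{p_t(x)}=\frac1q\Big(\frac{\lambda m_\lambda(z)-z}{v_\lambda}+z\Big)=\frac\lambda q\,b_\lambda(z).
$$
Thus $\dot z=-\omega\beta\lambda q^{-2}b_\lambda(z)=\omega\dot\lambda\,b_\lambda(z)$, which is (7). Smoothness holds because $v_\lambda\ge\sigma^2$. Finally, $w_k=\pi_k$ at $\lambda=0$, and $\nabla_z w_k=(\lambda/v_\lambda)\,w_k(\mu_k-m_\lambda)$. These two facts give (8). ∎

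Since $m$ and $C$ are bounded, there is $L$ with $\|b_\lambda(z)\|\le L(1+\|z\|)$ and $\|\nabla b_\lambda(z)\|\le L$. Solutions of (7) therefore exist on all of $[0,1]$ and are unique.

### B.1 Proof of Theorem 3.2

**Proof Sketch.** The two flows leave the same centered random point with velocities $\omega\bar\mu$ and $\bar\mu$.

*Proof.* Let $\xi=x_1=z_0$. Grönwall's inequality gives $\|b_s(z^\omega_s)\|\le L\exp(\omega L)(1+\|\xi\|)$. By (8) and dominated convergence,
$$
\frac{z^\omega_\lambda-\xi}{\lambda}=\frac\omega\lambda\int_0^\lambda b_s(z_s^\omega)\,ds\ \longrightarrow\ \omega\bar\mu\qquad\text{in }L^2\text{ as }\lambda\to0,
$$
and likewise for weight $1$. Since $q\to1$,
$$
\begin{aligned}
\frac{\mathbb E\|x_t^\omega-\omega\bar\mu\|^2-\mathbb E\|x_t^1-\omega\bar\mu\|^2}{\lambda}
&=\mathbb E\Big\langle q\,\frac{z^\omega_\lambda-z^1_\lambda}{\lambda},\ q(z^\omega_\lambda+z^1_\lambda)-2\omega\bar\mu\Big\rangle\\
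&\longrightarrow\ \mathbb E\big\langle(\omega-1)\bar\mu,\ 2\xi-2\omega\bar\mu\big\rangle=-2\omega(\omega-1)\|\bar\mu\|^2.
\end{aligned}
$$
The limit is negative, so (3) holds for all $t<1$ close enough to $1$. ∎

**Remark B.2.** With any reference point $c\bar\mu$, $c>0$, the limit is $-2c(\omega-1)\|\bar\mu\|^2$. This also covers the restatement in the appendix of JSG, where the guidance weight is shifted by one.

### B.2 Proof of Theorem 3.3

**Proof Sketch.** A fixed level of $\lambda\langle z,e\rangle$ cannot be reached from above.

*Proof.* Let $u=\langle z,e\rangle$. Equal norms give $\langle\mu_1,e\rangle=a=-\langle\mu_2,e\rangle$ and
$$
h:=\tfrac12\log(w_1/w_2)=a\lambda u/v_\lambda-\ell.
$$
Hence $\langle m_\lambda,e\rangle=a(w_1-w_2)=a\tanh h$, and (7) projects to
$$
\frac{du}{d\lambda}=\frac{\omega}{v_\lambda}\,g_\lambda(\lambda u),\qquad g_\lambda(c)=a\tanh\!\big(ac/v_\lambda-\ell\big)-\kappa c. \tag{9}
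$$
By (4) and continuity, we can choose $c>0$ and $\lambda_0\in(0,1)$ with $g_{\lambda_0}(c)>0$. Since $v_\lambda$ decreases, $g_\lambda(c)>0$ for all $\lambda\ge\lambda_0$. Let $t_{s_2}$ be the time corresponding to $\lambda_0$, and let $U_{s_2}=\{x:\lambda_0\langle x,e\rangle>c\,q(t_{s_2})\}$.

A trajectory starting in $U_{s_2}$ has $\lambda u>c$ at $\lambda_0$. At a first contact with the level $c$, the derivative of $\lambda u$ would be at most $0$. By (9), that derivative equals $c/\lambda+\omega\lambda g_\lambda(c)/v_\lambda>0$. So $\lambda u>c$ on all of $[\lambda_0,1]$. It follows that $a\tanh h>g_\lambda(c)+\kappa c>0$, that is, $w_1>w_2$. ∎

**Remark B.3.** The mild assumption of JSG is that their zero-velocity hyperplane exists. At time $t_{s_2}$, this means that some $\eta>0$ solves $\eta=a\tanh(a\lambda_0^2\eta/v_{\lambda_0}-\ell)$, and their region is $\{x:\langle x,e\rangle>(1-t_{s_2})\eta\}$. Take $c=\lambda_0^2\eta$. Then $g_1(c)\ge g_{\lambda_0}(c)=v_{\lambda_0}\eta>0$. So (4) holds, and the proof above gives the same time and the same region.

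### B.3 Proof of Proposition 3.4

*Proof.* We have $\langle k\bar\mu,e\rangle=-r(k)$, so $u<0$ at time $t_{s_1}$. Wherever $u=0$, equation (9) gives $du/d\lambda=-\omega a\tanh(\ell)/v_\lambda<0$. Thus $u$ cannot reach $0$ from below. Hence $h<0$ throughout, that is, $w_1<w_2$. ∎

### B.4 Proof of Theorem 3.5

**Proof Sketch.** Near $(\lambda,z)=(1,\mu_k)$, the two flows see the same negative definite Jacobian, and guidance multiplies it by $\omega$.

*Proof of (a).* There are finitely many modes, so it suffices to treat one of them for all small $t_{s_3}$ and $r$. By (5) and (8), the matrix
$$
H=\nabla b_1(\mu_k)=\sigma^{-4}(C_k-\kappa\sigma^2I)
$$
is negative definite. Let $\lambda_0$ correspond to $t_{s_3}$. For $\nu\in\{1,\omega\}$, put $\delta^\nu_\lambda=z^\nu_\lambda-\tilde z^\nu_\lambda$, with common initial value $\delta\neq0$. Below, $o(\cdot)$ refers to $t_{s_3},r\to0$ and is uniform in the initial pair and in $\lambda\in[\lambda_0,1]$.

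The four trajectories start at $\mu_k+o(1)$ and run for time $1-\lambda_0=o(1)$. By Grönwall's inequality, they stay at $\mu_k+o(1)$, and $\delta^\nu_\lambda=\delta+o(\|\delta\|)$. By continuity, $\nabla b_\lambda=H+o(1)$ on the segment joining each pair. Integrating along that segment gives $d\delta_\lambda^\nu/d\lambda=\nu H\delta+o(\|\delta\|)$. Therefore
$$
\frac{d}{d\lambda}\Big(\|\delta^\omega_\lambda\|^2-\|\delta^1_\lambda\|^2\Big)=2(\omega-1)\langle\delta,H\delta\rangle+o(\|\delta\|^2), \tag{10}
$$
which is negative when $t_{s_3}$ and $r$ are small. The difference vanishes at $\lambda_0$, so it is negative on $(\lambda_0,1]$. Multiplying by $q^2$ gives (6). ∎

*Proof of (b).* If $k=2$, replace $e,\ell$ by $-e,-\ell$, so that $h$ is half the log-odds of mode $k$. Write (9) with weight $\nu$ as $du/d\lambda=\nu f_\lambda(u)$. At $(\lambda,u)=(1,a)$, the hypotheses give
$$
h>0,\qquad f=a(2w_k-1-\kappa)/\sigma^2>0,\qquad \partial_uf=\langle e,He\rangle<0.
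$$
Choose $t_{s_3}$ and $r$ so small that $h>0$, $f>0$ and $\partial_uf<0$ along every *unguided* trajectory from the ball. This choice does not involve $\omega$.

From a common starting point we have $u^\omega\ge u^1$, because $u^\omega-u^1$ has derivative $(\omega-1)f>0$ wherever it vanishes. The function $f_\lambda$ is concave on the half-line where $h>0$. Hence
$$
\omega\,\partial_uf_\lambda(u^\omega)\le\omega\,\partial_uf_\lambda(u^1)<\partial_uf_\lambda(u^1).
$$
The derivative of $u^\nu_\lambda$ with respect to its initial value is $\exp\int_{\lambda_0}^\lambda\nu\,\partial_uf_s(u_s^\nu)\,ds$. It is positive, and for $\lambda>\lambda_0$ it is strictly smaller for $\nu=\omega$ than for $\nu=1$. Integrating between the two initial values shows that guidance strictly shortens the $e$-component of $\delta_\lambda$, unless that component is zero.

Orthogonally to $e$, the mean $m_\lambda$ is constant. So (7) multiplies the orthogonal component of $\delta$ by $(v_\lambda/v_{\lambda_0})^{\nu/2}$, which is also strictly smaller for $\nu=\omega$. At least one of the two components is nonzero, and (6) follows. ∎

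**Remark B.4.** Step (D) of the proof in JSG requires $M<\kappa(\omega-1)/(\omega+1)$, where $M$ is the supremum of $\|\nabla_x\sum_jw_j\mu_j\|$ near the mode at small times. Taking $t=0$ and $x=\mu_k$ gives $M\ge\|C_k\|/\sigma^2$, so their condition implies (5). The constant in (5) cannot be increased. If $\|C_k\|>\kappa\sigma^2$, then (10), with $\delta$ along a top eigenvector of $C_k$, gives the reverse of (6) for small $t_{s_3}$ and $r$.

## Appendix C. Sharpness of the Hypotheses

### C.1 Centered mixtures in the first stage

**Proposition C.1.** *Let $\bar\mu=0$, $\omega>1$ and $S=\sum_k\pi_k\mu_k\mu_k^\top$. If $\operatorname{tr}S<\kappa d$, the conclusion of Theorem 3.2 holds. Otherwise the reverse strict inequality holds for all $t<1$ close enough to $1$.*

For example, (3) fails when $d=1$ and the means $\pm1$ have equal weights.

*Proof.* We need the sign of $D(\lambda)=\mathbb E\|z^\omega_\lambda\|^2-\mathbb E\|z^1_\lambda\|^2$ for small $\lambda>0$. Every derivative of $b$ grows at most polynomially in $z$, uniformly in $\lambda$. So each Taylor remainder $O(\lambda^j)$ below is bounded by $\lambda^j$ times a polynomial in $\|z\|$ or $\|\xi\|$, and we may take expectations.

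Expanding the weights gives $b_\lambda(z)=\lambda(S-\kappa I)z+O(\lambda^2)$. Hence $z^\nu_\lambda=\xi+\tfrac12\nu\lambda^2(S-\kappa I)\xi+O(\lambda^3)$, and
$$
D(\lambda)=(\omega-1)(\operatorname{tr}S-\kappa d)\lambda^2+O(\lambda^3).
$$
This settles the case $\operatorname{tr}S\ne\kappa d$.

Now let $\operatorname{tr}S=\kappa d$. The unguided state $z_\lambda^1$ has law $\sum_k\pi_k\mathcal N(\lambda\mu_k,v_\lambda I)$, so $\mathbb E\|z^1_\lambda\|^2=d$ for all $\lambda$. Let $\phi_\lambda$ be the density of this law relative to $\mathcal N(0,I)$. Direct differentiation gives
$$
\lambda b_\lambda=\nabla\log\phi_\lambda,\qquad \lambda\,\partial_\lambda\phi_\lambda=\mathcal L\phi_\lambda,\qquad\text{where }\mathcal L=\langle z,\nabla\rangle-\Delta.
$$
The function $\phi_\lambda(z)$ is real-analytic in $\lambda$ on $[0,1]$, and its Taylor coefficients at $0$ are polynomials in $z$. We have $\phi_0\equiv1$, while $\phi_1$ vanishes at infinity because $\sigma<1$. So the Taylor series begins $1+\lambda^nP$ for some $n\ge1$ and some nonzero polynomial $P$, and $\mathcal LP=nP$. Consequently
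$$
b_\lambda=\lambda^{n-1}\nabla P+O(\lambda^n),\qquad z^\nu_\lambda=\xi+\frac\nu n\lambda^n\nabla P(\xi)+O(\lambda^{n+1}),
$$
and the first expansion may be differentiated in $z$.

Gaussian integration by parts gives $\mathbb E\langle\nabla A,\nabla B\rangle=\mathbb E[A\,\mathcal LB]$ for polynomials $A,B$ evaluated at $\xi$. Since $\mathcal L\Delta P=(n-2)\Delta P$, symmetry of $\mathcal L$ yields $\mathbb E[P\,\Delta P]=0$. For $Q=\langle z,\nabla P\rangle=nP+\Delta P$, it follows that $\mathbb E\langle\nabla Q,\nabla P\rangle=n^2\,\mathbb EP^2$.

Finally, put $F_\lambda(z)=\langle z,b_\lambda(z)\rangle$, so that $\nabla F_\lambda=\lambda^{n-1}\nabla Q+O(\lambda^n)$. The derivative of $\mathbb E\|z^\nu_\lambda\|^2$ is $2\nu\,\mathbb EF_\lambda(z^\nu_\lambda)$, and it vanishes for $\nu=1$. Thus
$$
D'(\lambda)=2\omega\,\mathbb E\big[F_\lambda(z_\lambda^\omega)-F_\lambda(z_\lambda^1)\big]=2n\,\omega(\omega-1)\,\lambda^{2n-1}\,\mathbb EP^2+O(\lambda^{2n}).
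$$
As $D(0)=0$, we get $D(\lambda)>0$ for small $\lambda>0$. ∎

### C.2 Necessity in the second stage

**Proposition C.2.** *In the setting of Section 3.2, suppose that (4) fails. Then no time $t_{s_2}\in(0,1)$ and nonempty set $U_{s_2}$ have the property in Theorem 3.3.*

*Proof.* Fix a starting point at any $\lambda_0\in(0,1)$, and fix $\lambda_1\in(\lambda_0,1)$. For $c>0$ we have $g_{\lambda_1}(c)<g_1(c)\le0$. Also $g_{\lambda_1}(0)<0$, and $g_{\lambda_1}(c)\to-\infty$ as $c\to\infty$. So there is $\varepsilon>0$ with $g_\lambda(c)\le g_{\lambda_1}(c)\le-\varepsilon$ for all $c\ge0$ and $\lambda\le\lambda_1$.

If $w_1>w_2$ along the trajectory, then $u>0$, and (9) gives $du/d\lambda\le-\omega\varepsilon$ on $[\lambda_0,\lambda_1]$. For large $\omega$, this contradicts $u>0$ at $\lambda_1$. ∎

### C.3 Unequal norms in the third stage

**Remark C.3.** Theorem 3.5(b) can fail without equal norms, however far apart the means are. Take $d=1$, $\pi_1=\pi_2$ and $0<\kappa\mu_2<\mu_1<\mu_2$, with $a=(\mu_2-\mu_1)/2$ so large that $\tanh(a^2)>\kappa$. Fix any $\lambda_0\in(0,1)$. On $[\lambda_0\mu_1,\lambda_0\mu_2]$ we have $v_{\lambda_0}b_{\lambda_0}\ge\mu_1-\kappa\mu_2>0$. By concavity of $\tanh$ on $[0,\infty)$,
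$$
b_{\lambda_0}(\lambda_0\mu_2)-b_{\lambda_0}(\lambda_0\mu_1)=\frac{2a}{v_{\lambda_0}}\Big(\tanh\frac{\lambda_0^2a^2}{v_{\lambda_0}}-\kappa\lambda_0^2\Big)>0.
$$
So the autonomous flow of $b_{\lambda_0}$ carries $\lambda_0\mu_1$ to $\lambda_0\mu_2$ in some finite time $T$. Its time-$T$ map has derivative $b_{\lambda_0}(\lambda_0\mu_2)/b_{\lambda_0}(\lambda_0\mu_1)>1$ at $\lambda_0\mu_1$.

Substitute $\lambda=\lambda_0+s/\omega$ in (7) and let $\omega\to\infty$. By smooth dependence on the parameter $1/\omega$, the guided flow from $\lambda_0$ to $\lambda_0+T/\omega$ converges locally in $C^1$ to this map. The unguided flow over the same interval converges to the identity. Hence, for large $\omega$, (6) fails for some pairs arbitrarily close to the center of the ball.
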